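# What a Lempel–Ziv archiver predicts: a Gumbel limit law for the lengths of two LZ77 codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An archiver can be used as a predictor by appending each candidate continuation to the data and comparing the compressed lengths. We find the exact limit law of this method for the Lempel–Ziv code LZ77, with an unbounded window, nearest offsets of logarithmic cost, and real-valued code lengths. At a uniformly chosen time, the lengths are asymptotically the true negative log-probabilities minus independent Gumbel variables, up to a common shift. We prove this for finite-alphabet stationary sources of positive entropy $h$ in two cases: the greedy parser on every weak Bernoulli source, and a block-aligned parser on every ergodic source. The second case rests on a recurrence theorem with no mixing assumption: along a set of word lengths of density one, the occurrences of the current word are asymptotically a homogeneous Poisson process, up to a random change of scale.

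In both cases the best compressed continuation is asymptotically a sample from the true conditional distribution. The induced predictor is never consistent. Its logarithmic loss tends to an explicit number in $(h,2h]$, although the code attains $h$. A vote within a beam search makes the limiting mean square error arbitrarily small.

**Keywords:** time series, on-line prediction, universal coding, Lempel–Ziv code, recurrence times, Gumbel distribution, stationary ergodic process.

## 1 Introduction

Let a stationary ergodic source produce letters $X_1X_2\ldots$ from a finite alphabet $A$, and let $U$ be a universal code. Ryabko [1] proposed to solve problems of estimation, prediction and classification by treating the code length $|U(X_1\ldots X_t)|$ as a negative log-probability. The conditional probability of a continuation $z$ is then estimated from the increment

$$\Delta_t(z)=|U(X_1\ldots X_t\,z)|-|U(X_1\ldots X_t)|. \tag{1}$$

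The attraction of the method is that an everyday archiver can serve as $U$. The experiments in [1] use WinRAR, and the same formula has since been used to turn gzip into a language model [2].

Universality controls only the sum of the increments along the observed sequence. It says nothing about how they depend on the candidate $z$, which is what a forecast uses. We determine this dependence for LZ77 [3], the code on which these archivers are built.

Let $p(z)$ be the true conditional probability of $z\in A^m$, and measure lengths in nats. We show that the increments converge jointly in distribution to

$$\Delta(z)=\ln\frac{E_z}{p(z)}-\min_{y\in A^m}\ln\frac{E_y}{p(y)}, \tag{2}$$

where the $E_z$ are independent standard exponential variables. The variables $-\ln E_z$ have the Gumbel distribution. Thus the archiver performs the Gumbel-max method of random sampling [4, 5], with the data as its source of randomness.

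The source must have positive entropy, and $t$ is uniform on $\{1,\ldots,n\}$ with $n\to\infty$. For the usual greedy parser we assume that the source is weak Bernoulli, with no condition on the rate of mixing (Theorem 1). If phrases are also cut at the boundaries of slowly growing blocks, ergodicity suffices (Theorem 3). The codes are the idealized ones of Section 2.1. We do not treat finite windows or the parsing heuristics of particular programs.

The general case follows from a theorem on recurrence (Theorem 2). Exponential laws for the return time of a word are known under mixing conditions [6, 7]. Without mixing, Downarowicz and Lacroix [8] proved a one-sided bound: positive entropy allows the occurrences of a typical long word to cluster, but not to repel each other. Strong clustering can occur along lengths of upper density one [9]. We show that, at almost all lengths, a typical occurrence nevertheless sees its neighbours as a homogeneous Poisson process. Only the local rate can be abnormal.

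Other work on pattern matching concerns estimators that count the letters following earlier occurrences of a context. Morvai, Yakowitz and Algoet [10] use contexts of prescribed length. Jacquet, Szpankowski and Apostol [11] use a fraction of the longest match, for mixing sources. Kosoy [12] and Avnery [13] use the current LZ77 phrase and obtain mistake bounds. Hutter [14] studied formula (1) for monotone Kolmogorov complexity and showed that integer lengths alone can prevent consistency. Our lengths are real, so the noise in (2) is not a rounding effect.

Section 2 describes the codes and reduces the problem to recurrence times. Sections 3 and 4 treat weak Bernoulli sources and general sources of positive entropy. Section 5 gives the consequences for prediction and classification, and Section 6 contains examples.

## 2 Predictors and the Lempel–Ziv code

### 2.1 The codes

We write $X_i^j=X_i\ldots X_j$ and take the process to be two-sided, with shift $T$ and entropy rate $h$. **Throughout, the source is stationary and ergodic, and $h>0$.** The probability of a word $w$ is $P(w)$, and

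$$p(z)=P(X_1^m=z\mid X_{\le0}),\qquad z\in A^m.$$

Before the file we place a fixed list of the letters of $A$, so that every letter has an earlier occurrence. Suppose that $s$ letters of the file have been parsed. The next *phrase* is the longest prefix of the remainder that also starts at an earlier position, with overlaps allowed. If it has length $\ell$ and its nearest earlier occurrence is at distance $d$, it costs

$$\ln d+\ln\sum_{i=1}^{s+|A|}\frac1i+\ln\big(\ell(\ell+1)\big). \tag{3}$$

This is a smooth version of sending the number of digits of $d$, the digits themselves, and the length. We define $|U(x)|$ as the total cost of the phrases of $x$. Kraft's inequality holds for each file length, so arithmetic coding realizes these lengths to within two bits per file. We call this the *greedy code*.

The *block code* differs only in that a phrase must also end at every multiple of an integer $K$. It is essentially the repetition-time code of Willems [15]. For times up to $n$ we use one value $K=K_n$, with

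$$K_n/\ln\ln n\to\infty,\qquad |A|^{K_n}\le\sqrt n.$$

For both codes $\Delta_t(z)\ge0$. The predictor defined by the code is

$$q_t(a)=e^{-\Delta_t(a)}\Big/\sum_{b\in A}e^{-\Delta_t(b)}. \tag{4}$$

For example, let the initial list be $01$ and the file be $00$. The last phrase is $0$, with offset 1. Appending $0$ keeps this offset, and appending $1$ changes it to 3. Hence the greedy code gives $q_2(0)=3/4$.

From now on $t$ is uniform on $\{1,\ldots,n\}$ and independent of $X$, except where it is a summation index. We say that *the Gumbel law holds* if, for every $m$, as $n\to\infty$,

$$\big(T^tX,(\Delta_t(z))_{z\in A^m}\big)\Longrightarrow\big(X,(\Delta(z))_{z\in A^m}\big)$$

in $A^{\mathbb Z}\times[0,\infty]^{A^m}$. Here $\Delta$ is given by (2), the $E_z$ are independent of $X$, and $E_z/0=\infty$.

The first component has a fixed law. Approximation by continuous functions therefore lets us adjoin any measurable function of it, such as $p(\cdot)$. By martingale convergence we may also adjoin $P(\cdot\mid X_1^t)$, with limit $p(\cdot)$.

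### 2.2 Recurrence times and universality

For $z\in A^m$ put

$$R_\ell(z)=\min\{d\ge1: X_{-\ell+1-d}^{\,m-d}=X_{-\ell+1}^0z\},\qquad R_\ell=\min_zR_\ell(z),$$

where $\min\emptyset=\infty$. Thus $R_\ell$ is the distance to the previous occurrence of the last $\ell$ letters. We use two classical results; see [16].

* *Kac's lemma:* $E(R_\ell\mid X_{-\ell+1}^0=w)=1/P(w)$. In particular, $ER_\ell\le|A|^\ell$ and $E\ln R_\ell\le H(X_1^\ell)$.
* *The Ornstein–Weiss theorem* [17]: $\ell^{-1}\ln R_\ell\to h$ almost surely.

The next claim is standard. We include the argument for the costs (3).

**Claim 1.** *The greedy parse of $n$ letters has $C=O(n/\ln n)$ phrases. For both codes, $E|U(X_1^n)|/n\to h$.*

*Proof.* A completed greedy phrase, together with the next letter, has not occurred before. So each word is a phrase at most $|A|+1$ times, which gives the bound on $C$. Concavity of the logarithm then gives $|U|\le C\ln C+o(n)$.

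Let $Q$ be the Markov approximation of a fixed order $k$, with uniform first $k$ letters. The sum of $Q(w)/(|w|(|w|+1))$ over the phrases is at most $|A|+1$. Jensen's inequality yields Ziv's inequality $C\ln C\le-\ln Q(X_1^n)+o(n)$. Take expectations and let $k\to\infty$.

For the block code, at most $\sqrt n+1$ blocks are new or incomplete, and each costs $O(K\ln n)$. Every other block is a single phrase. By Kac's lemma, these phrases contribute at most $H(X_1^K)+O(\ln K+\ln\ln n)$ per block in the mean.

For both codes the lower bound follows from Kraft's inequality. ∎

### 2.3 From code lengths to recurrence times

Let $w_t$ be the last phrase in the parse of $X_1^t$, and let $\ell_t=|w_t|$. Denote by $d_t(z)$ and $d_t$ the values of $R_\ell(z)\circ T^t$ and $R_\ell\circ T^t$ at $\ell=\ell_t$. Put $L=\lceil h^{-1}\ln n\rceil$.

**Claim 2.** *i) For the greedy code and $0<\varepsilon<1/2$,*

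$$P\big(\ell_t\notin[\varepsilon L,(1-\varepsilon)L]\big)\le c\varepsilon+o(1),$$

*where $c$ depends only on $|A|$ and $h$.*

*ii) For the block code, $P(\ell_t\equiv t \bmod K)\to1$.*

*iii) For both codes and every word $z$, $e^{-\Delta_t(z)}-d_t/d_t(z)\to0$ in probability.*

*Proof.* i) The length $\ell_t$ takes any given value at most once per phrase, hence with probability $O(1/\ln n)$. This handles the ranges below $\varepsilon L$ and between $(1-\varepsilon)L$ and $(1+\varepsilon)L$. If $\ell_t>(1+\varepsilon)L$, the last $\lfloor(1+\varepsilon)L\rfloor-|A|$ letters recur within distance $n+|A|$. By the Ornstein–Weiss theorem this has probability $o(1)$.

ii) Since $ER_K\le\sqrt n$, the current partial block has already occurred in the file with probability tending to one.

iii) Let $m=|z|$. By i), ii) and the two recurrence results, in probability we have $\ell_t\to\infty$, $d_t\to\infty$ and $(\ell_t+d_t)/t\to0$. With probability tending to one, no block boundary prevents the extension of $w_t$ by $m$ letters. So assume this, and also $m\le d_t\le t-\ell_t$.

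Appending $z$ leaves the earlier phrases unchanged. If $d_t(z)\le t-\ell_t$, the last phrase becomes $w_tz$, and

$$\Delta_t(z)=\ln\big(d_t(z)/d_t\big)+O(m/\ell_t).$$

Otherwise $d_t/d_t(z)\le d_t/(t-\ell_t)$. In this case either the extended phrase has offset greater than $t-\ell_t$, or a new phrase is opened at a cost of at least $\ln\ln t$. Both terms in iii) are then bounded by quantities that tend to zero in probability. ∎

## 3 Weak Bernoulli processes

Let $\|\cdot\|$ be the total variation distance, taken as a supremum over events. The source is *weak Bernoulli*, or $\beta$-mixing, if

$$\beta(g)=E\,\big\|P(X_{\le0}\in\cdot\mid X_{>g})-P(X_{\le0}\in\cdot)\big\|\to0\qquad(g\to\infty).$$

This class contains all functions of irreducible aperiodic finite Markov chains.

We use Berbee's coupling lemma [18]. Given random elements $V,W$ of Polish spaces, one can construct $W^*$ from $V$, $W$ and an independent uniform variable so that $W^*$ has the law of $W$, is independent of $V$, and satisfies

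$$P(W^*\ne W)=E\|P(W\in\cdot\mid V)-P(W\in\cdot)\|.$$

### 3.1 One word

The following estimate is a multivariate form of the argument of Hirata, Saussol and Vaienti [6]. Put

$$b_L=\big\|P(X_{\le-2L}\in\cdot\mid X_{>-L})-P(X_{\le-2L}\in\cdot)\big\|,$$

so that $Eb_L=\beta(L)$. Conditioning on a word $w$ means conditioning on $X_{-|w|+1}^0=w$.

**Claim 3.** *Let $|w|=\ell\le L$, $P(w)>0$ and $m\le L$. Let $k_z$, $z\in A^m$, be nonnegative integers with maximum $k$. Let $F$ be the event that $X_{-\ell+1-d}^{\,m-d}\ne wz$ for all $z$ and all $1\le d\le k_z$. Then*

$$\Big|P(F)-e^{-\sum_zk_zP(wz)}\Big|\le kP(w)\Big[E\big(b_L+\mathbf 1\{R_\ell\le3L\}\mid w\big)+(3L+1)P(w)\Big].$$

*Proof.* Let $B_d$ be the event that $X_{-\ell+1-d}^{\,m-d}=wz$ for some $z$ with $k_z\ge d$. Put $\pi_d=P(B_d)\le P(w)$ and $F_d=\bigcap_{d'\ge d}B_{d'}^c$. Then

$$P(F_d)-(1-\pi_d)P(F_{d+1})=\pi_dP(F_{d+1})-P(B_d\cap F_{d+1}).$$

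Replace $F_{d+1}$ on the right by $F_{d+3L+1}$. The first term changes by at most $3LP(w)^2$, and the second by at most $P(w)P(R_\ell\le3L\mid w)$.

The event $F_{d+3L+1}$ depends on coordinates below $-d-2L$, and $B_d$ on coordinates above $-d-L$. So the resulting difference is at most $P(w)E(b_L\mid w)$ in absolute value. Finally, $|1-\pi_d-e^{-\pi_d}|\le P(w)^2$. Iterate over $d=k,\ldots,1$. ∎

### 3.2 The greedy code

**Theorem 1.** *For the greedy code and every weak Bernoulli source with $h>0$, the Gumbel law holds.*

Claim 3 does not apply directly, because $w_t$ is selected by a parse that depends on the whole past. We shall prove a law of large numbers along a phrase, simultaneously for all possible starting points. Prefixes of very different lengths recur at very different distances, and this supplies the independence.

*Proof.* Fix numbers $y_z\ge0$, $z\in A^m$, and the indicator $\varphi$ of a cylinder. We show that

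$$E\big[\varphi(T^tX)\,\mathbf 1\{P(w_t)d_t(z)>y_z\text{ for all }z\}\big]\to E\big[\varphi(X)\,e^{-\sum_zy_zp(z)}\big]. \tag{5}$$

This means that $(P(w_t)d_t(z))_z$ converges to $(E_z/p(z))_z$, jointly with $T^tX$. The theorem then follows by taking ratios and applying Claim 2 iii).

*Step 1: regular words.* Fix $0<\varepsilon<1/2$ and put

$$\ell_0=\lceil\varepsilon L\rceil,\quad J=\lceil\sqrt L\,\rceil,\quad \rho=e^{Jh/2},\quad r_k=\rho^{k+\theta},\quad \xi=b_L+\mathbf 1\{R_{\ell_0}\le3L\}.$$

The number $\theta\in[0,1]$ is chosen below. Note that $E\xi\to0$. Call a word $w$ *regular* if:

1. $\ell_0\le|w|\le L$ and $e^{-2Lh}\le P(w)\le e^{-\varepsilon Lh/2}$;
2. $E(\xi\mid w)\le(E\xi)^{1/2}$;
3. $P(w)\le P(w^-)/\rho$, where $w^-$ is $w$ without its last $J$ letters;
4. $L^2r_k\le1/P(w)\le r_{k+1}/L^2$ for some integer $k=k(w)$.

With probability $1-o(1)$, conditions 1–3 hold for all the words $X_{-\ell+1}^0$, $\ell_0\le\ell\le L$, at once. For condition 1 this is the Shannon–McMillan–Breiman theorem. For condition 2 it is Doob's maximal inequality.

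For condition 3, let $f=\inf_{j\ge j_0}\big(-\ln P(X_0\mid X_{-j}^{-1})\big)$. By monotone convergence, $Ef>h/2$ for some $j_0$. For large $n$, all these words satisfy

$$\ln\big(P(w^-)/P(w)\big)\ge\sum_{i=0}^{J-1}f\circ T^{-i},$$

and the ergodic theorem applies.

A fixed word violates condition 4 for a set of $\theta$ of measure at most $4\ln L/\ln\rho=o(1)$. So there is a deterministic $\theta=\theta_n$ for which $w_t$ violates it with probability $o(1)$. By Claim 2 i),

$$P(w_t\text{ is not regular})\le c\varepsilon+o(1). \tag{6}$$

*Step 2: a bound for all starting points.* For $w=X_{s+1}^u$, let $S_{s,u}$ be the indicator that $X_{s+1-d}^{u+m-d}\ne wz$ for all $z$ and all $1\le d\le y_z/P(w)$. Put $\Gamma(w)=\exp(-\sum_zy_zP(z\mid w))$ and

$$\Xi=\max_{s,I}\Big|\sum_{u\in I}\mathbf 1\{X_{s+1}^u\text{ is regular}\}\,\varphi(T^uX)\,\big(S_{s,u}-\Gamma(X_{s+1}^u)\big)\Big|.$$

The maximum is over $-L<s<L$ and intervals $I\subset\{1,\ldots,L\}$. We claim that

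$$E\,\Xi=o(L). \tag{7}$$

Call $u$ *spoiled* if $R_\ell\circ T^u\le2/(L^2P(X_{u-\ell+1}^u))$ for some $\ell\in[\ell_0,L]$. Treat distances up to $2L$ separately. For larger distances, replace $X_{\le u-2L}$ by a copy independent of $X_{>u-L}$ and use a union bound. This gives

$$P(u\text{ is spoiled})\le P(R_{\ell_0}\le2L)+\beta(L)+2/L=o(1).$$

Only $O(L/J)$ integers $k$ can equal $k(w)$ for a regular word, and for large $n$ they all satisfy $r_k\ge10L$. For these $k$, let $I_k$ be the set of integers in $[-r_{k+1}/2,-r_k]$. Let $\mathcal C=\sigma(X_{>-L})$.

Apply Berbee's lemma to $W=X_{I_k}$ and $V=X_{\ge-r_k/2}$, with a new uniform variable for each $k$. We obtain copies $X^{(k)}$ of $X_{I_k}$ with $P(X^{(k)}\ne X_{I_k})\le\beta(L)$. The copies and $\mathcal C$ are jointly independent, because $\mathcal C$ and the copies with smaller indices are determined by $V$ and the other uniform variables.

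Let $w=X_{s+1}^u$ be regular and $k=k(w)$. For large $n$, every shift $d$ with $2r_k<d\le y_z/P(w)$ places $wz$ inside $I_k$. Let $S^*_{s,u}$ be the indicator that $X^{(k)}$ contains no word $wz$ at such a shift. If $u$ is not spoiled and $X^{(k)}=X_{I_k}$, then $S_{s,u}=S^*_{s,u}$.

In an independent copy of the source, the omitted shifts $d\le2r_k$ have total probability at most $2r_kP(w)\le2/L^2$. Claim 3 and conditions 1 and 2 therefore give

$$E(S^*_{s,u}\mid\mathcal C)=\Gamma(w)+o(1),$$

uniformly over regular words.

By condition 3, for a fixed $s$ at most $J$ values of $u$ give regular words with the same $k$. Hence replacing $S$ by $S^*$ changes $\Xi$ by at most

$$\#\{u\in[1,L]:u\text{ is spoiled}\}+J\,\#\{k:X^{(k)}\ne X_{I_k}\}.$$

This has mean $o(L)$.

Now condition on $\mathcal C$, fix $s$ and $I$, and group the terms according to $k$. The groups are independent. Each has at most $J$ terms, and there are at most $L$ terms in all. By Hoeffding's inequality, the sum differs from its conditional mean by more than $L^{4/5}$ with probability at most $2\exp(-2L^{3/5}/J)$. There are $O(L^3)$ pairs $(s,I)$, so (7) follows.

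*Step 3: summation.* Divide $\{1,\ldots,n\}$ into segments of length $L$, with a remainder shorter than $L$. At most $2+1/\varepsilon$ phrases of length at least $\varepsilon L$ meet a segment. Within each phrase, $w_u=X_{s+1}^u$ for a fixed $s$. By stationarity, (6) and (7),

$$\Big|E\big[\varphi(T^tX)\big(S_{t-\ell_t,t}-\Gamma(w_t)\big)\big]\Big|\le c\varepsilon+(2+1/\varepsilon)\frac{E\,\Xi}{L}+o(1)=c\varepsilon+o(1).$$

Since $P(z\mid X_{-\ell+1}^0)\to p(z)$ almost surely and $\ell_t\to\infty$ in probability, we have $P(z\mid w_t)-p(z)\circ T^t\to0$ in probability. Letting $\varepsilon\to0$ proves (5). ∎

## 4 Processes of positive entropy

### 4.1 The local Poisson law

We now drop the mixing assumption. For a given $\ell$, let

$$\ldots<\tau_{-1}<\tau_0=0<\tau_1<\ldots$$

be the positions at which occurrences of $X_{-\ell+1}^0$ end. Let $g_j=\tau_{j+1}-\tau_j$ be the gaps and $G=(g_j/g_0)_{j\in\mathbb Z}$ their ratios. Let $Y_j=X_{\tau_j+1}^\infty$ be the continuation of the $j$-th occurrence, and $Y_j^{(m)}$ its first $m$ letters. All sequence spaces have the product topology.

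**Theorem 2.** *For every finite-alphabet stationary ergodic source with $h>0$, there is a set of lengths $\ell$ of density one along which $(X_{\le0},G,(Y_j)_{j\in\mathbb Z})$ converges in distribution. In the limit:*

*i) $G$ is independent of $X_{\le0}$ and is distributed as $(E_j/E_0)_{j\in\mathbb Z}$, where the $E_j$ are independent standard exponential variables;*

*ii) given $X_{\le0}$ and $G$, the $Y_j$ are independent, each with the law $P(X_{>0}\in\cdot\mid X_{\le0})$.*

For example, $\tau_1/\tau_2$ becomes uniform on $[0,1]$, whatever the source.

The first step of the proof adapts an idea from [8]: the gaps carry too little entropy to influence a long continuation. The remaining steps establish homogeneity. If the occurrences were unevenly spread at many scales, the recurrence time would grow faster with $\ell$ than Kac's lemma permits.

*Proof.* We repeatedly use that $T^{\tau_1}$ is invertible and preserves both $P$ and the word $X_{-\ell+1}^0$. Indeed, on each cylinder it is the first-return map.

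Let $\ell$ be uniform on $\{1,\ldots,K\}$ and independent of $X$, and let $K\to\infty$. Fix an arbitrary function $\chi:\mathbb N\to\{0,1\}$ and put

$$Z=\big(X_{\le0},(\chi(\ell+i))_{i\ge0}\big).$$

The function $\chi$ will serve only to extract a set of density one.

*Step 1: independence of the continuations.* Let $b=\lceil\sqrt K\,\rceil$. Let $\sigma_j$ be the occurrence times of the shorter word $X_{-b+1}^0$, and let $\Theta=T^{\sigma_1}$. Define

$$\gamma=\lfloor K\ln\sigma_1\rfloor,\qquad \alpha_i=(X_{-b+1}^i,\gamma),\qquad \mathcal A_i=\sigma(\alpha_i\circ\Theta^j:j\in\mathbb Z).$$

Let $e_i$ be the entropy rate of the stationary sequence $(\alpha_i\circ\Theta^j)_j$. It is nondecreasing in $i$. Kac's lemma gives $E\gamma\le Kb\ln|A|$, so $H(\gamma)=O(\ln K)$. Thus $e_m=o(K)$ for fixed $m$.

The event $B=\{R_b\ge K\}$ is determined by $X_{\le0}$, and $P(B)\to1$. On $B$, all the words $X_1^K\circ\Theta^j$, $j<0$, are determined by $X_{\le0}$. Off $B$, they are determined by $X_{\le K}$. Hence

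$$e_K\ge H\big(X_1^K\mid X_1^K\circ\Theta^j,\ j<0\big)\ge Kh-P(B^c)K\ln|A|=Kh-o(K).$$

Pinsker's formula [19] states that, for a stationary pair of processes $(V_j,W_j)$ with finite marginal entropies, the entropy rate of the pair exceeds that of $V$ by $H(W_0\mid W_{<0},V_{\mathbb Z})$. Therefore

$$\delta_i:=H(X_{i+1}^{i+m}\mid X_{-b+1}^i)-(e_{i+m}-e_i)$$

is the conditional mutual information, given $X_{-b+1}^i$, between $X_{i+1}^{i+m}$ and the field generated by $\mathcal A_i$ and the words $X_{i+1}^{i+m}\circ\Theta^j$, $j<0$. Moreover,

$$\sum_{i=0}^{K-1}\delta_i\le Km\,H(X_1\mid X_{-b+1}^0)-m(e_K-e_m)=o(K). \tag{8}$$

Consider $w=X_{-b+1}^i$, a word of length $\ell=b+i$. Its occurrences form a subsequence of the occurrences of the shorter word, and $\mathcal A_i$ determines their indices. So $\mathcal A_i$ determines every gap between occurrences of $w$ to within a factor $e^{1/K}$. It is also invariant under the first-return map of $w$.

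Take any fixed occurrence of $w$, and condition on $\mathcal A_i$ and on the $m$-letter continuations of the earlier occurrences. By Pinsker's inequality and this invariance, the law of its own $m$-letter continuation is within mean variation distance $\sqrt{\delta_i/2}$ of $P(\cdot\mid w)$.

Now shift $w$ to end at 0, apply this bound to $2k+1$ successive occurrences, and average over $\ell$ using (8). We obtain

$$E\Big[f(Z,G)\Big(\prod_{|j|\le k}\mathbf 1\{Y_j^{(m)}=z_j\}-\prod_{|j|\le k}p(z_j)\Big)\Big]\to0. \tag{9}$$

Here $f$ is any bounded function of finitely many coordinates that is uniformly continuous in the variables $\ln(g_j/g_0)$.

*Step 2: a moment bound and tightness.* Let $N_m^\pm$ be the least $j\ge1$ with $Y_{\pm j}^{(m)}=Y_0^{(m)}$. Then $\tau_{\pm N_m^\pm}$ are the shifts to the next and previous occurrences of $X_{-\ell+1}^m$. Forward and backward return times have the same law. A telescoping sum and Kac's lemma give

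$$E\ln\frac{\tau_{\pm N_m^\pm}}{\tau_{\pm1}}=\frac1K\sum_{l=1}^K\big(E\ln R_{l+m}-E\ln R_l\big)\le\frac mKH(X_1^{K+m})=mh+o(1). \tag{10}$$

The logarithm on the left is nonnegative.

By (9), $P(N_m^\pm=1)\to Ep(X_1^m)$. This limit tends to zero as $m\to\infty$, because $-m^{-1}\ln p(X_1^m)\to h>0$ almost surely.

On $\{N_m^+\ge2\}$ the logarithm in (10) is at least $\ln(1+g_1/g_0)$. On $\{N_m^-\ge2\}$ its counterpart is at least $\ln(1+g_{-2}/g_{-1})$. The gap sequence is stationary, so all the ratios are tight in $(0,\infty)$.

*Step 3: properties of a limit.* Take any subsequential limit of $(Z,G,(Y_j))$. We keep the same notation, measuring $\tau_j$ in units of $g_0$. The limit has four properties.

(a) Given $(Z,G)$, the $Y_j$ are independent with law $P(X_{>0}\in\cdot\mid X_{\le0})$. This follows from (9).

(b) Given $Z$, the sequence $(g_{j+1}/g_j)_j$ is stationary. Indeed, $T^{\tau_1}$ preserves $P$ and the last $\ell$ letters.

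(c) The law is invariant under *$m$-thinning*. This operation keeps only the occurrences with $Y_j^{(m)}=Y_0^{(m)}$, moves these $m$ letters from the continuations to the past, and shifts $\chi$ by $m$. Before passing to the limit, it simply replaces $\ell$ by $\ell+m$. It is continuous wherever infinitely many occurrences are kept on both sides, and by (a) this holds almost surely.

(d) $E\ln(\tau_{\pm N_m^\pm}/\tau_{\pm1})\le mh$. This follows from (10) and Fatou's lemma.

*Step 4: the occurrences are evenly spread.* By (a), $N_m^\pm$ is independent of $G$ given $Z$, and $P(N_m^\pm\ge2\mid Z)\to1$ almost surely. So (b) and (d) imply that $E(|\ln(g_1/g_0)|\mid Z)<\infty$ almost surely. Define

$$\Psi(k)=E\Big[\ln\frac{(g_0+\dots+g_{k-1})/k}{(g_0\cdots g_{k-1})^{1/k}}\ \Big|\ Z\Big]\ge0.$$

By (b), $E(\ln(g_j/g_0)\mid Z)$ is linear in $j$. Consequently

$$\frac12E\Big[\ln\frac{\tau_k}{\tau_1}+\ln\frac{\tau_{-k}}{\tau_{-1}}\ \Big|\ Z\Big]=\ln k+\Psi(k). \tag{11}$$

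Given $(Z,G,Y_0)$, each $N_m^\pm$ is geometric with parameter $\pi_m=p(Y_0^{(m)})$. Such a variable satisfies $P(N\le x)\le\pi_mx$, so its logarithm has mean at least $\ln(1/\pi_m)-1$. Thus $E\ln N_m^\pm\ge mh-1$. Together with (d) and (11), this gives

$$E\,\Psi(N_m^+)\le1\qquad\text{for every }m.$$

By concavity of the logarithm and (b), the sequence $k\Psi(k)$ is superadditive. So $\Psi(k)$ converges to its supremum. Since $N_m^+\to\infty$ almost surely, Fatou's lemma shows that this supremum is almost surely finite. In particular,

$$\Psi(2k)-\Psi(k)=E\Big[\ln\frac{\tau_{2k}/2}{\sqrt{\tau_k(\tau_{2k}-\tau_k)}}\ \Big|\ Z\Big]\to0.$$

Hence, for almost every $Z$, the ratio of two adjacent sums of $k$ gaps tends to one in conditional probability. Apply this to sums of $\lfloor k/r\rfloor$ gaps, with $r$ fixed and large, and use the monotonicity of $\tau_j$. It follows that

$$\tau_{\lfloor xk\rfloor}/\tau_k\to x\qquad(k\to\infty) \tag{12}$$

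in conditional probability, uniformly for $x$ in bounded intervals.

*Step 5: identification of the limit.* Condition on $(Z,Y_0)$. By (a), this leaves $G$ with its conditional law given $Z$. The $m$-thinning keeps each index $j\ne0$ with probability $\pi_m$, independently of the other indices and of $G$.

As $m\to\infty$ we have $\pi_m\to0$. The spacings of the kept indices, multiplied by $\pi_m$, converge to independent standard exponential variables. By (12) with $k=\lfloor1/\pi_m\rfloor$, the conditional law of the thinned gap ratios converges to that of $(E_j/E_0)_j$.

The thinned value of $Z$ is a function of $(Z,Y_0)$. By (c), the thinned pair has the law of $(Z,G)$ for every $m$. Hence $G$ is independent of $Z$ and has the law of $(E_j/E_0)_j$.

Thus in every subsequential limit the triple $(X_{\le0},G,(Y_j))$ has the law stated in the theorem, and is independent of the $\chi$ component. For a bounded continuous test function, let $c_l$ be its mean at length $l$ minus its mean under this law. We have shown that $K^{-1}\sum_{l\le K}\chi(l)c_l\to0$ for every $\chi$.

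Taking $\chi(l)=\mathbf 1\{c_l>0\}$ and its complement gives $K^{-1}\sum_{l\le K}|c_l|\to0$. A diagonal argument over a countable convergence-determining family produces the set of density one. ∎

### 4.2 The block code

**Theorem 3.** *For the block code and every stationary ergodic source with $h>0$, the Gumbel law holds.*

*Proof.* By Claim 2 and stationarity, it suffices to find the limit of $(X,(R_\ell/R_\ell(z))_z)$ for $\ell$ uniform on $\{1,\ldots,K\}$ and independent of $X$.

Here $X$ consists of $X_{\le0}$ and $Y_0$. Also $R_\ell(z)=|\tau_{-j}|$, where $j\ge1$ is least with $Y_{-j}^{(m)}=z$. The ratios $R_\ell/R_\ell(z)$ are continuous functions of $(G,(Y_j))$ wherever $|\tau_{-j}|/g_0\to\infty$, which holds almost surely in the limit.

By Theorem 2, the limiting points $|\tau_{-j}|$ form a unit Poisson process, up to a common factor, with independent marks of law $p(\cdot)$. The first points with the different marks $z$ lie at independent distances $E_z/p(z)$. This is (2). ∎

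*Comment 1.* We do not know whether Theorem 1 holds without mixing. The starting points of greedy phrases have density zero and depend on the data, so Theorem 2 does not cover them.

## 5 Prediction and classification

In this section the code and the source are those of Theorem 1 or of Theorem 3.

### 5.1 On-line prediction

**Theorem 4.** *The predictor (4) converges in distribution, jointly with $T^tX$, to*

$$q(a)=\frac{p(a)/E_a}{\sum_bp(b)/E_b}.$$

*Its average logarithmic loss satisfies*

$$\lim_{n\to\infty}\frac1n\sum_{t=1}^nE\big[-\ln q_t(X_{t+1})\big]=h+\kappa,\qquad \kappa=E\ln\sum_{a\in A}e^{-\Delta(a)},$$

*and $0<\kappa\le h$. Thus its average Kullback–Leibler error tends to $\kappa$.*

*Proof.* The first statement is the Gumbel law with $m=1$.

Given the past, $\min_bE_b/p(b)$ is a standard exponential variable. Hence $\Delta(a)$ has conditional mean $-\ln p(a)$, and $E\Delta(X_1)=h$. The variables $\Delta_t(X_{t+1})$ are nonnegative and converge in distribution to $\Delta(X_1)$. By Claim 1 their means also tend to $h$, so they are uniformly integrable. Since

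$$0\le-\ln q_t(X_{t+1})\le\Delta_t(X_{t+1})+\ln|A|,$$

the mean loss converges to $E\Delta(X_1)+\kappa$.

One of the numbers $\Delta(a)$ is zero. Since $h>0$, a second one is finite with positive probability, so $\kappa>0$.

For the upper bound, let $v=p(a)\in(0,1)$. Using $v\ln(1/v)\le1-v$, we get

$$E\big(e^{-\Delta(a)}\mid X_{\le0}\big)=\int_0^1\frac{v\,dx}{v+(1-v)x}=\frac{v\ln(1/v)}{1-v}\le v+v\ln(1/v).$$

The final bound also holds for $v=0$ and $v=1$. Sum over $a$ and use $\ln x\le x-1$. ∎

*Comment 2.* In [1], $\mu_U$ is obtained by normalizing the Kraft weights separately for each file length, and the predictor is $\mu_U(xa)/\mu_U(x)$. This equals $e^{-\Delta_t(a)}$ times a factor independent of $a$, so its normalization is (4). Theorem 4 for a fair coin therefore shows that parts ii) and iii) of Theorem 4 in [1] do not hold for every universal code. The proof there applies Pinsker's inequality to ratios that need not sum to one. It remains valid when they do, as for the measure $R$ of that paper. Rounding our lengths to whole bits does not remove the counterexample, since the noise is unbounded.

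### 5.2 Sampling and beam search

A *beam search* of width $k$ and depth $m$ starts with the empty word. At each of $m$ steps, it extends the retained words by every letter and keeps the $k$ words $z$ with the smallest $|U(X_1^tz)|$, or all of them if there are fewer. It calls the archiver at most $km|A|$ times. Let $\hat p_t(a)$ be the fraction of the final words that begin with $a$.

**Theorem 5.** *i) For $k=1$ and fixed $m$, the output converges in distribution, jointly with $T^tX$, to a word whose conditional law given $X$ is $p(\cdot)$. In particular, the error probability of the best compressed next letter tends to $1-E\sum_ap(a)^2$.*

*ii) For all fixed $k$ and $m$,*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE\sum_{a\in A}\big(\hat p_t(a)-P(a\mid X_1^t)\big)^2\le\frac1k+k^2\,Ep(X_1^m).$$

*The last term tends to zero as $m\to\infty$.*

*Proof.* We follow the argument for stochastic beam search in [5]. Since $d_t(z)=\min_ad_t(za)$, Claim 2 iii) shows that the increments converge jointly for all lengths up to $m$. In the limit, the value of a shorter word is the minimum over its extensions. Finite values at a given length are almost surely distinct.

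Suppose that at least $k$ words of length $m$ have finite values. Every prefix of one of the best $k$ is then among the best $k$ words of its own length. So the search returns the best $k$ words, and its output is stable under small changes of the values.

Realize $E_z/p(z)$ as the first point marked $z$ in a unit Poisson process with independent marks of law $p(\cdot)$. The best word is the first mark, which proves i).

If the first $k$ marks are distinct, they are the best $k$ words. They fail to be distinct with probability at most $\binom k2Ep(X_1^m)$. The empirical law of $k$ independent letters has mean square error at most $1/k$, and the square error never exceeds 2. This proves ii). ∎

### 5.3 Problems with side information

Let the letters be pairs $X_i=(C_i,V_i)$. Given $X_1^t$ and the side information $V_{t+1}$, estimate the class $C_{t+1}$ by the value $c$ that minimizes $|U(X_1^t\,(c,V_{t+1}))|$. Put $\eta(c)=P(C_1=c\mid X_{\le0},V_1)$. The least possible limiting error is $e^*=1-E\max_c\eta(c)$.

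**Corollary 1.** *The average error probability of this rule tends to $1-E\sum_c\eta(c)^2$, which lies between $e^*$ and $2e^*$.*

*Proof.* In the limit the rule minimizes $E_{(c,V_1)}/p((c,V_1))$ over $c$. The exponential variables are independent of $X$, so the rule selects $c$ with conditional probability $\eta(c)$. Finally, $(\max_c\eta(c))^2\le\sum_c\eta(c)^2\le\max_c\eta(c)$. ∎

This is the expression that Cover and Hart [20] obtained for the nearest neighbour rule with independent observations.

## 6 Examples

For a binary alphabet, Theorem 4 says that the archiver's log-odds are asymptotically the true log-odds plus a standard logistic variable. For a fair coin, its forecast $q_t(0)$ becomes uniformly distributed on $[0,1]$.

Put $v=p(0)$. The identity $E\ln(1+rE_0/E_1)=r\ln r/(r-1)$ gives

$$h+\kappa=E\Big[\frac{2v(1-v)}{1-2v}\,\ln\frac{1-v}{v}\Big],$$

where the values at $v=0,1/2,1$ are defined by continuity. The table lists the resulting limits for independent letters. Rates and losses are in nats.

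| $v$ | Code rate $h$ | Loss $h+\kappa$ | Least error | Error of the best compressed letter |
|---|---|---|---|---|
| 0.5 | 0.693 | 1.000 | 0.50 | 0.50 |
| 0.1 | 0.325 | 0.494 | 0.10 | 0.18 |
| 0.01 | 0.056 | 0.093 | 0.01 | 0.0198 |

As $v\to0$, the ratio of the loss to the entropy tends to 2. So the constant in the bound $\kappa\le h$ cannot be improved.
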